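# A Short Proof of the Obstruction to Polynomial Polyhedral Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani proved that a polyhedral basis over the convex hull of finitely many disjoint convex sets cannot consist of polynomials when a point of one set is a convex combination of representing points from the others, provided the representing points vary differentiably nearby. We prove this theorem by following one basis function along one segment. The argument needs only that the representing points are locally bounded. With one further step, it needs no assumption on them and shows that a set whose basis function is a polynomial is an exposed face of the convex hull.

## 1. Introduction

The multilinear factors in the reformulation linearization technique [6] express each point of the unit hypercube as a convex combination of its vertices. Tawarmalani [7] abstracted this property into the notion of a polyhedral basis and asked whether polynomials can play the same role for general integer programs. His negative answer, Theorem 5 of [7], is the result we reprove here.

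The proof in [7], the only one we know, differentiates a vector identity in every coordinate. It removes the gradients of all the basis functions by a relative interior argument, computes the action of the Jacobian of a representing map, and concludes with a separate theorem on affine hulls. We keep two observations from that proof: a basis function is extremal on its own set, and a polynomial that is constant on a segment is constant on the whole line. We replace the rest by a single estimate. No representing map is differentiated, and no result of [7] is assumed.

For finite sets of points, polyhedral bases are generalized barycentric coordinates. A related phenomenon is familiar in that setting, where Sibson's coordinates fail to be differentiable at the data sites [4]. Baumbach and Winter [2] recently showed that a polytope has polynomial barycentric coordinates exactly when it is affinely equivalent to a product of simplices. Their coordinates are attached to vertices, so their theorem does not address the non-extreme points and general convex sets considered here.

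## 2. Polyhedral Function Basis

Throughout, $\mathcal C=\{C_j\mid j\in I\}$ is a finite collection of disjoint nonempty convex subsets of $\mathbb R^n$, and $K$ is the convex hull of their union. The sets need not be closed or bounded.

**Definition 1** ([7])**.** *Nonnegative functions $f_j:K\to\mathbb R$, $j\in I$, form a polyhedral basis of $\mathcal C$ if they sum to $1$, each $f_j$ equals $1$ on $C_j$, and every $x\in K$ can be written as*

$$x=\sum_{j\in I}f_j(x)\,y_j\qquad\text{with } y_j\in C_j. \tag{1}$$

In particular, $0\le f_i\le 1$ on $K$, and $f_i=0$ on $C_j$ for $j\ne i$. Since the weights sum to $1$, the definition is invariant under translation. When $f_i$ is the restriction of a polynomial, we fix such a polynomial and regard $f_i$ as defined on $\mathbb R^n$.

The next result contains Theorem 5 of [7]. There, the maps $g_j$ are assumed to be continuous and differentiable, which makes them bounded on a smaller neighborhood, and the conclusion is that some basis function is not a polynomial.

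**Theorem 1.** *Let $\{f_j\}$ be a polyhedral basis of $\mathcal C$ and let $a\in C_i$. Suppose that, on a neighborhood of $a$ in $K$, the points in (1) are given by bounded maps $y_j=g_j(x)\in C_j$, and that $a$ is a convex combination of the points $g_j(a)$, $j\ne i$. Then $f_i$ is not a polynomial.*

*Proof.* Translate so that $a=0$, and suppose that $f=f_i$ is a polynomial. For $y\in C_i$, the polynomial $\lambda\mapsto f(\lambda y)$ equals $1$ on $[0,1]$, so

$$f(\lambda y)=1\qquad\text{for all } y\in C_i,\ \lambda\in\mathbb R. \tag{2}$$

As $0$ is a convex combination of the points $g_j(0)$, $j\neq i$, one of them, say $b$, satisfies $\langle\nabla f(0),b\rangle\ge0$. For $0<t\le1$ we have $tb\in K$, and as $t\downarrow0$,

$$0\le 1-f(tb)=-t\langle\nabla f(0),b\rangle+O(t^2)\le O(t^2). \tag{3}$$

Thus the weights $f_j(tb)$, $j\ne i$, total $O(t^2)$. Since the $g_j$ are bounded, (1) gives

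$$tb-g_i(tb)=\sum_{j\ne i}f_j(tb)\bigl(g_j(tb)-g_i(tb)\bigr)=O(t^2).$$

Hence $g_i(tb)/t\to b$. By (2), $f$ equals $1$ at each point $g_i(tb)/t$, so $f(b)=1$. But $b\in C_j$ for some $j\ne i$, so $f(b)=0$, a contradiction. $\square$

*Remark.* One could read [7] as requiring $g_j(x)\in C_j$ only where $f_j(x)\neq0$. The proof covers this reading as well. Suppose that all the $f_j$ are polynomials and the $g_j$ are continuous. Then $f_j$ has finitely many zeros on a segment from $a$ to a point of $C_j$. Hence $b=g_j(a)$ lies in the closure of $C_j$, and $f(b)=0$ still holds. Choose $b_t\in C_j$ with $\|b_t-b\|\le t$ and replace $tb$ by $tb_t$. The bound $O(t^2)$ in (3) persists, and again $g_i(tb_t)/t\to b$.

The consequence for integer programs, Corollary 2 of [7], follows at once.

**Corollary 1.** *If some point of a finite set $P$ lies in the convex hull of the other points, then no polyhedral basis of the singletons of $P$ consists of polynomials.*

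*Proof.* The maps $g_j$ are constant, so Theorem 1 applies. $\square$

*Example 1.* By Corollary 1, the range $\{0,1,2\}$ of an integer variable has no polynomial polyhedral basis. The Lagrange polynomials

$$\tfrac12(x-1)(x-2),\qquad x(2-x),\qquad \tfrac12x(x-1)$$

satisfy all of Definition 1 except nonnegativity. There is therefore no conflict with the hierarchy that Adams and Sherali [1] build from Lagrange polynomials for general discrete variables.

## 3. Exposed Faces

Boundedness of the $g_j$ served only to pass to a limit. We can instead use a standard fact (see, for example, Lemma 5.2 in [5]): univariate polynomials of degree at most $D$ that map $[0,1]$ into $[0,1]$ have uniformly bounded coefficients. Indeed, by Lagrange interpolation [3], the coefficients are fixed linear combinations of the values at $D+1$ fixed points of $[0,1]$. This removes every hypothesis on the representing points and strengthens the conclusion.

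**Theorem 2.** *Let $\{f_j\}$ be a polyhedral basis of $\mathcal C$, and suppose that $f_i$ is a polynomial. Then, for every $a\in C_i$, the set of maximizers of $x\mapsto\langle\nabla f_i(a),x\rangle$ over $K$ is exactly $C_i$. In particular, $C_i$ is an exposed face of $K$, and it does not meet the convex hull of the other sets.*

*Proof.* Again take $a=0$ and $f=f_i$, so that (2) holds. By (2), $\langle\nabla f(0),y\rangle=0$ for all $y\in C_i$. It therefore suffices to show that every $b\in K$ with $\langle\nabla f(0),b\rangle\ge0$ belongs to $C_i$.

Put $u=1-f(tb)$. The estimate (3) applies to $b$, so $0\le u<t<1$ for small $t>0$, and $s=u/(t-u)\to0$ as $t\downarrow0$. Collecting the terms of (1) with $j\ne i$, write

$$tb=(1-u)y+uw,\qquad y\in C_i,\quad w\in K,$$

taking $w=b$ if $u=0$. Rearranging gives

$$b-s(w-b)=\frac{1-u}{t-u}\,y,$$

and $f$ equals $1$ at this point by (2).

The polynomial $q_t(r)=f\bigl(b+r(w-b)\bigr)$ has degree at most $\deg f$. It maps $[0,1]$ into $[0,1]$ because $b,w\in K$. Its coefficients are therefore bounded independently of $t$, however far away $w$ may be. Consequently,

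$$1-f(b)=q_t(-s)-q_t(0)=O(s)\to0.$$

So $f(b)=1$. All the other weights vanish at $b$, and (1) gives $b\in C_i$.

Finally, $\langle\nabla f(0),\cdot\rangle$ is negative on every $C_j$ with $j\ne i$, and hence on their convex hull, whereas it is zero on $C_i$. $\square$

*Example 2.* In $\mathbb R^2$, let $C_1=[1,2]\times\{0\}$, $C_2=\{(0,1)\}$ and $C_3=\{(0,-1)\}$. No set meets the convex hull of the other two, so Theorem 1 does not apply. However, $C_1$ contains the interior point $(1,0)$ of the triangle $K$, and so it is not a face. By Theorem 2, $f_1$ is not a polynomial in any polyhedral basis.

The condition in Theorem 2 is necessary but not sufficient for a polynomial basis to exist. Every vertex of a convex quadrilateral is exposed, yet by a theorem of Wachspress (see Theorem 1.1 in [2]), only parallelograms admit polynomial barycentric coordinates.

## References

1. W. P. Adams and H. D. Sherali. A Hierarchy of Relaxations Leading to the Convex Hull Representation for General Discrete Optimization Problems. *Annals of Operations Research*, 140:21–47, 2005.
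2. T. Baumbach and M. Winter. Rational Barycentric Coordinates and Low Degree Adjoints. arXiv:2611.02110, 2026.
3. P. J. Davis. *Interpolation and Approximation*. Blaisdell, New York, 1963.
4. G. Farin. Surfaces over Dirichlet Tessellations. *Computer Aided Geometric Design*, 7:281–292, 1990.
5. P. Mondal and T. Netzer. How Fast Do Polynomials Grow on Semialgebraic Sets? arXiv:1305.1215, 2013.
6. H. D. Sherali and W. P. Adams. A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.
7. M. Tawarmalani. Polyhedral Basis, Probability Spaces, and Links to Disjunctive Programming. Paper No. 1157, Krannert Graduate School of Management, Purdue University, May 2002.
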